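# Minimizing integer-valued almost submodular functions in strongly polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kabadi and Punnen call a set function almost submodular if the submodular inequality holds for $A,B$ whenever $|A\cap B|\not\equiv 1 \pmod 3$ and fails by at most one otherwise. We show that integer-valued almost submodular functions, given by an evaluation oracle, can be minimized in strongly polynomial time, and that linear programs over their polytopes can be solved in polynomial time. Much weaker hypotheses suffice for integer-valued functions. For fixed $m$ and $\delta$, the inequality is needed only when $|A\cap B|$ lies in one of two consecutive residue classes modulo $m$, provided that all second differences are at most $\delta$. The proof covers the minimizers by polynomially many intervals on which the function is exactly submodular. The exponent of the running time must grow with both $m$ and $\delta$. Without integrality, minimizing an almost submodular function takes exponentially many evaluations.

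*Key words:* Submodular function, almost submodular function, greedy algorithm, trioid, oracle complexity

## 1. Introduction

Let $E=\{1,\dots,n\}$, and let $f:2^E\to\mathbb Z$ be given by an evaluation oracle. For a vector $x$, write $x(S)=\sum_{e\in S}x_e$. We study the problem

$$\text{Minimize } \{f(S)-x(S): S\subseteq E\},\qquad x\in\mathbb Q^E. \tag{1}$$

It contains the minimization of $f$ and the separation problem for the polytope

$$\mathbb P(f)=\{x\in\mathbb R^E: x\ge 0,\ x(S)\le f(S)\text{ for all }S\subseteq E\}.$$

The function $f$ is *submodular* if, for all $A,B\subseteq E$,

$$f(A)+f(B)\ge f(A\cup B)+f(A\cap B). \tag{2}$$

The algorithmic theory of such functions rests on the following procedure of Edmonds [4].

**Algorithm 1: The Greedy Vector**

```
Input: an ordering e_1, ..., e_n of E.
for i = 1, ..., n do
    g(e_i) ← f({e_1, ..., e_i}) − f({e_1, ..., e_{i−1}});
Output g
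```

For submodular $f$, the output satisfies $g(S)\le f(S)-f(\emptyset)$ for every $S$. This leads to strongly polynomial algorithms for (1) [7,8,15].

It is natural to ask how many of the inequalities (2) are really needed. Intersecting and crossing submodular functions reduce to the submodular case [16, Chapter 49]. Mizutani and Yoshida [13] gave polynomial algorithms for functions that satisfy (2) for two of the three pairs formed from any three sets. With one pair in place of two, the problem needs exponentially many evaluations [1]. Mizutani [11] extended the positive result to integer-valued *$k$-distant submodular* functions, which satisfy (2) whenever $|A\triangle B|\ge k$, for fixed $k$. He uses uncrossing to show that only sets within a bounded distance of a chain matter. Chierichetti, Dasgupta and Kumar [3] allow every second difference to be as large as $\delta$, and approximate the minimum within an additive error $O(\delta n^2)$.

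A different relaxation arose in the work of Kabadi and Punnen [9] on trioids, the independence systems for which their 3-step greedy algorithm is optimal. Guided by the rank functions of these systems, they called a function *almost submodular* if (2) holds when $|A\cap B|\equiv 0,2\pmod 3$ and fails by at most one when $|A\cap B|\equiv1\pmod 3$. Here about a third of all pairs are exempt from (2), and violating pairs can be arbitrarily far apart. The uncrossing argument of [11] does not apply, and greedy vectors can be infeasible. To our knowledge, the complexity of (1) for this class has not been determined.

We solve (1) for the integer-valued members of this class and of a much larger one. Call a set $K$ of nonnegative integers *$m$-paired* if any $m$ consecutive nonnegative integers include some $j$ with $j,j+1\in K$. An example is the set of integers congruent to $0$ or $-1$ modulo $m$. Our main result is the following (Theorem 7 and Corollary 8).

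> Fix positive integers $m,\delta$ and an $m$-paired set $K$. Suppose that $f$ is integer-valued, satisfies (2) whenever $|A\cap B|\in K$, and has second differences at most $\delta$. Then (1) can be solved in strongly polynomial time, and linear programs over $\mathbb P(f)$ can be solved in polynomial time.

Thus, for integer-valued functions with bounded second differences, submodularity at an arbitrarily small fixed fraction of the intersection sizes can suffice for exact minimization. The reason is structural. All minimizers, and all sets whose value is within a constant of the minimum, lie in polynomially many intervals of $2^E$ on which $f$ is submodular.

None of the three assumptions on $f$ can simply be removed. Section 5 gives exponential lower bounds when one of them is dropped, and shows that $K$ must have bounded gaps.

We use two standard tools: greedy vectors as cutting planes [7,10], and the partial order of a greedy vector [2]. Guessing a few elements and then minimizing a submodular function is also a familiar technique in constrained minimization [12,14]. There the function is submodular from the start. Our task is to find regions on which it is.

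## 2. Notations and Basic Definitions

Throughout, $n\ge2$, and $m,\delta$ are positive integers. We write $X+e$ for $X\cup\{e\}$, and put

$$f(G\mid X)=f(X\cup G)-f(X).$$

For $X\subseteq Y$, the *interval* $[X,Y]$ is the family of sets $S$ with $X\subseteq S\subseteq Y$. It is a *submodular interval* if (2) holds for all its members $A,B$. In particular, $[S,S]$ is a submodular interval.

**Definition 1** *A function $f:2^E\to\mathbb Z$ is $(K,\delta)$-submodular if*

*(i) inequality (2) holds whenever $|A\cap B|\in K$, and*

*(ii) $f(b\mid X+a)\le f(b\mid X)+\delta$ for all $X\subseteq E$ and distinct $a,b\notin X$.*

An integer-valued almost submodular function is $(K,1)$-submodular for the 3-paired set $K=\{j\ge0:j\not\equiv1 \pmod 3\}$. The rank function of any independence system satisfies (ii) with $\delta=1$, since its marginal values are $0$ or $1$.

**Example 1** Let $|C|\notin K$. Put $f_C(X)=-1$ if $X$ properly contains $C$, and $f_C(X)=0$ otherwise. Then $f_C$ violates (2) precisely for the incomparable pairs with intersection $C$, and it does so by one. Hence any integer-valued submodular function plus any sum of distinct functions $f_C$ is $(K,1)$-submodular. When $|C|=1$, the violating pairs have symmetric difference up to $n-1$, so no fixed $k$ makes all these functions $k$-distant submodular.

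**Example 2** Let $E=\{1,2,3,4\}$, and consider the independence system with maximal sets $\{1\},\{2,3\},\{2,4\},\{3,4\}$. For any weights, the three heaviest elements contain an optimal solution. The 3-step greedy algorithm begins by optimizing over these elements, so the system is a trioid. Its rank function $f$ is almost submodular, and $(\frac12,\frac12,\frac12,\frac12)\in\mathbb P(f)$. At this point $2x_1+x_2+x_3+x_4=\frac52$, whereas independent sets give at most $2$.

Thus $\mathbb P(f)$ can have fractional vertices even for a trioid, contrary to [9, Theorem 16], and the 3-step greedy algorithm does not always optimize over it. Our proofs use no result of [9].

In the rest of this section and in Sections 3 and 4, $K$ is $m$-paired, $f$ is $(K,\delta)$-submodular, and

$$q=m^2.$$

Our algorithms are given $m$, $\delta$ and $K\cap\{0,\dots,n+1\}$. A *step* is an evaluation of $f$ or an arithmetic operation.

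**Definition 2** *A set $X$ is regular if $|X|\in K$. It is good if both $|X|$ and $|X|+1$ belong to $K$.*

Among any $m$ consecutive sizes, one is the size of a good set.

**Observation 1** *Let $X\subseteq Y\subseteq E$.*

*(a) If $X$ is regular, then $f(G\mid X)\ge f(G\mid Y)$ for every $G\subseteq E-Y$.*

*(b) For any $X$, we have $f(e\mid X)\ge f(e\mid Y)-(m-1)\delta$ for every $e\notin Y$.*

**Proof.** Part (a) is (2) for the sets $X\cup G$ and $Y$. For (b), add elements of $Y-X$ to $X$ one at a time, until the set is regular or equals $Y$. There are at most $m-1$ additions, and each raises the marginal value of $e$ by at most $\delta$. If $Y$ has not been reached, apply (a). ■

**Definition 3** *Given an ordering of $E$, a prefix is an initial segment of it, possibly empty, and $P_e$ is the set of elements preceding $e$. If $g$ is the greedy vector of the ordering, the slack of $S$ is*

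$$\sigma(S)=f(S)-f(\emptyset)-g(S).$$

Slacks are integers, possibly negative, and prefixes have slack zero.

## 3. Covering by Submodular Intervals

We show that the sets of small slack are covered by polynomially many submodular intervals. The basic tool is the next theorem. It uses a bounded supply $U$ of spare elements to replace an arbitrarily long chain by regular sets, with no loss.

**Theorem 2** *Let $X$, $U$ and $G=\{e_1,\dots,e_s\}$ be pairwise disjoint, with $X$ regular and $|U|\ge q$. Then there are regular sets $Y_i\subseteq X\cup U\cup\{e_1,\dots,e_{i-1}\}$, $1\le i\le s$, such that*

$$f(G\mid X)\ge\sum_{i=1}^s f(e_i\mid Y_i).$$

**Proof.** We first prove the conclusion under the assumption $|U|\ge(m-1)s$ in place of $|U|\ge q$. We use induction on $s$, the case $s=0$ being trivial. Choose a good set $Y_1$ with $X\subseteq Y_1\subseteq X\cup U$ and $|Y_1-X|\le m-1$. By Observation 1(a),

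$$f(G\mid X)\ge f(G\mid Y_1)=f(e_1\mid Y_1)+f(G-e_1\mid Y_1+e_1).$$

Since $Y_1$ is good, $Y_1+e_1$ is regular. The induction hypothesis applies to $Y_1+e_1$, $U-Y_1$ and $G-e_1$.

Now let $s$ be arbitrary and $|U|\ge q$. Cut $e_1,\dots,e_s$ into consecutive pieces of length at most $m$, so that the union of $X$ with the pieces preceding any given piece is regular. This is possible because $K$ meets every set of $m$ consecutive nonnegative integers. Apply the first part to each piece, starting from that regular set and using the same $U$ each time. Adding the resulting inequalities proves the theorem. ■

As a consequence, one equation in four values of $f$ certifies submodularity on a whole interval.

**Corollary 3** *Let $X,U,G$ be pairwise disjoint, with $X$ regular and $|U|\ge q$. Suppose that*

$$f(G\mid X)=f(G\mid X\cup U). \tag{3}$$

*Then for every $T\subseteq G$ and $e\in G-T$ there is a regular set $Y\subseteq X\cup U\cup T$ with $f(e\mid Y)=f(e\mid X\cup U\cup T)$. Moreover, $[X\cup U,\,X\cup U\cup G]$ is a submodular interval.*

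**Proof.** Order $G$ so that $T$ comes first and $e$ next. By Theorem 2 and Observation 1(a),

$$f(G\mid X)\ge\sum_i f(e_i\mid Y_i)\ge\sum_i f(e_i\mid X\cup U\cup\{e_1,\dots,e_{i-1}\})=f(G\mid X\cup U).$$

The second inequality holds term by term, so (3) forces equality in every term. The term for $e$ gives the required $Y$. If $T\subseteq T'\subseteq G-e$, then

$$f(e\mid X\cup U\cup T)=f(e\mid Y)\ge f(e\mid X\cup U\cup T').$$

This is the diminishing returns form of submodularity on the interval. ■

Next we show that a greedy vector violates no constraint by more than a constant.

**Corollary 4** *Fix an ordering of $E$.*

*(a) Let $Q$ be a prefix, and let $X\subseteq Q$ be regular with $|Q-X|\ge q$. Then $f(G\mid X)\ge g(G)$ for all $G\subseteq E-Q$.*

*(b) Every $S\subseteq E$ satisfies $\sigma(S)\ge-m^3\delta$.*

**Proof.** For (a), apply Theorem 2 with $U=Q-X$ and with $G$ in the given order. Then $Y_i\subseteq P_{e_i}$, so $f(e_i\mid Y_i)\ge g(e_i)$.

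For (b), let $Q$ be the shortest prefix containing $q$ elements outside $S$, or let $Q=E$ if there is none. Suppose that $X\subsetneq Q$ and that $u$ is the first element of $Q-X$. Then $P_u\subseteq X$, and Observation 1(b) gives $\sigma(X)\ge\sigma(X+u)-(m-1)\delta$. Filling in the elements of $Q-S$ in order and using $\sigma(Q)=0$, we obtain

$$\sigma(S\cap Q)\ge-q(m-1)\delta.$$

Now add the elements of $S-Q$ to $S\cap Q$ in order, until the set is regular or equals $S$. There are at most $m-1$ additions. By Observation 1(b), each lowers the slack by at most $(m-1)\delta$. By (a), adding the rest of $S$ does not lower it. Hence $\sigma(S)\ge-(q+m)(m-1)\delta\ge-m^3\delta$. ■

We also need some facts about ordinary submodular functions [2,4,6]. Let $\psi:2^W\to\mathbb Z$ be submodular with $\psi(\emptyset)=0$, and let $y$ be one of its greedy vectors. Then $y(T)\le\psi(T)$ for all $T$. The sets with $y(T)=\psi(T)$ are exactly the ideals (downward closed sets) of a partial order on $W$, and this order can be computed in strongly polynomial time. Every linear extension of it has greedy vector $y$.

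**Observation 5** *Let $\psi$ and $y$ be as above, with $|W|\le n$, and let $r\ge1$ be an integer. In $n^{O(r)}$ steps one can list greedy vectors of $\psi$, with their partial orders, so that every $G$ with $\psi(G)-y(G)\le r$ is an ideal of one of the orders.*

**Proof.** Suppose that $G$ is not an ideal of the order of $y$. Then some $a\in G$ covers some $b\notin G$ in that order. Let $D$ consist of the elements strictly below $a$, other than $b$. Then $D$, $D+b$ and $D+b+a$ are ideals, and $D+a$ is not. Thus $\alpha=\psi(D+a)-y(D+a)$ is a positive integer.

Take a linear extension that begins with $D,b,a$, and interchange $b$ and $a$. The new greedy vector is obtained from $y$ by adding $\alpha$ at $a$ and subtracting $\alpha$ at $b$. So the nonnegative integer $\psi(G)-y(G)$ decreases by at least one. It therefore suffices to list the vectors reachable from $y$ by at most $r$ such interchanges. Each interchange offers at most $n^2$ choices. ■

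**Theorem 6** *Fix an ordering of $E$ and an integer $k\ge0$. In $n^{O(m^2k+m^5\delta)}$ steps one can compute a list of submodular intervals whose union contains every $S$ with $\sigma(S)\le k$.*

**Proof.** Put

$$r=k+m^3\delta,\qquad a=q(2r+5),\qquad p=3q(r+2).$$

Let $\sigma(S)\le k$. We construct a submodular interval containing $S$ from a bounded amount of information about $S$. The algorithm will try all possibilities for this information.

*Step 1: An initial part of $S$.* If $|E-S|<a$, use the interval $[S,S]$. Otherwise let $Q_0$ be the shortest prefix containing $a$ elements outside $S$. Starting with $S\cap Q_0$, add the following elements of $S$ in order until the set is regular. At most $m-1$ additions are needed. If $S$ is exhausted first, again use $[S,S]$.

Otherwise call the resulting regular set $B$. Let $Q$ be the shortest prefix containing $Q_0\cup B$, and put $G=S-B$. Then $B=S\cap Q$ and $|Q-B|\ge a$. By Corollary 4(b),

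$$f(G\mid B)-g(G)=\sigma(S)-\sigma(B)\le r. \tag{4}$$

By adding elements of $Q-B$ in order, choose regular sets

$$B\subset C_0\subset C_1\subset\dots\subset C_{r+1}\subset Q$$

such that each $C_i$ has between $q$ and $q+m-1$ more elements than its predecessor. At most $2q(r+2)=a-q$ elements are used. Hence $|Q-C_i|\ge q$ for every $i$.

*Step 2: A superset of $G$ with small slack.* Apply Theorem 2 to $B$, $C_0-B$ and $G$, with $G$ in the given order. For each $e\in G$ we get a regular set

$$Y_e\subseteq C_0\cup(G\cap P_e)\subseteq P_e.$$

The numbers $\varepsilon_e=f(e\mid Y_e)-g(e)$ are nonnegative integers, and by (4) their sum is at most $r$. So the set $I=\{e\in G:\varepsilon_e>0\}$ has at most $r$ elements.

Start with $W=\emptyset$ and scan $E-Q$ in order. Add the scanned element $e$ to $W$ if

$$e\in I\qquad\text{or}\qquad f(e\mid C_0\cup W)\le g(e).$$

We claim that every $e\in G$ is added. By induction, the current $W$ contains $G\cap P_e$ when $e$ is scanned. Thus $Y_e\subseteq C_0\cup W$, and

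$$f(e\mid C_0\cup W)\le f(e\mid Y_e)=g(e)+\varepsilon_e.$$

This proves the claim. Summing the marginal values of all added elements, we see that the final set $W$ satisfies

$$G\subseteq W,\qquad f(W\mid C_0)-g(W)\le r. \tag{5}$$

*Step 3: An auxiliary submodular function.* Consider the $r+2$ integers

$$f(W\mid C_i)-g(W),\qquad 0\le i\le r+1.$$

They are nonincreasing by Observation 1(a), nonnegative by Corollary 4(a), and at most $r$ by (5). Hence $f(W\mid C_i)=f(W\mid C_{i+1})$ for some $i$. Put $C=C_{i+1}$. By Corollary 3, the function

$$\psi(T)=f(T\mid C),\qquad T\subseteq W,$$

is submodular.

Let $y$ be the greedy vector of $\psi$ for the ordering induced on $W$. By Corollary 3, for each $e\in W$ we have $y(e)=f(e\mid Y)$ for some regular $Y\subseteq C\cup(W\cap P_e)\subseteq P_e$. Therefore $y(e)\ge g(e)$. Using (4),

$$\psi(G)\le f(G\mid B)\le g(G)+r\le y(G)+r.$$

So the list in Observation 5 contains a greedy vector $y'$ of $\psi$ whose partial order has $G$ as an ideal. We use this partial order from now on. Every ideal $T$ satisfies $\psi(T)=y'(T)$.

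*Step 4: Removing the spare elements.* The function $\psi$ is defined with the elements of $C-B$ present, and these are not in $S$. To return to $f$, put

$$\kappa(T)=f(T\mid B)-\psi(T)=f(C-B\mid B)-f(C-B\mid B\cup T),\qquad T\subseteq W.$$

By Observation 1(a),

$$\kappa(T)\le\kappa(T')\quad\text{whenever }T\subseteq T'\subseteq W\text{ and }B\cup T\text{ is regular}. \tag{6}$$

Corollary 4(a) gives $\psi(G)\ge g(G)$, so $\kappa(G)\le r$ by (4). Also $\kappa(\emptyset)=0$ and $B$ is regular. Hence $0\le\kappa(T)\le r$ whenever $T\subseteq G$ and $B\cup T$ is regular.

If $G$ has fewer than $p$ maximal elements, then they determine $G$, and we use $[S,S]$. Otherwise let $Z$ consist of $p$ maximal elements of $G$. Let $D$ be the set of elements strictly below some member of $Z$. Let $W'$ be obtained from $W$ by deleting the elements strictly above some member of $Z$. Then

$$D\cup Z\subseteq G\subseteq W',$$

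and both $D\cup Z'$ and $W'-Z'$ are ideals for every $Z'\subseteq Z$.

Choose sets $D\subseteq D_0\subset\dots\subset D_{r+1}\subseteq D\cup Z$ such that every $B\cup D_j$ is good, $|D_0-D|\le m-1$, and

$$q+m\le|D_{j+1}-D_j|\le q+2m-1.$$

This uses at most $3q(r+2)=p$ elements of $Z$. The $r+2$ integers $\kappa(D_j)$ are nondecreasing and lie between $0$ and $r$. Hence $\kappa(D_j)=\kappa(D_{j+1})$ for some $j$.

Put $X=B\cup D_j$. For $z\in D_{j+1}-D_j$, both $X$ and $X+z$ are regular. So (6) gives

$$\kappa(D_j)\le\kappa(D_j+z)\le\kappa(D_{j+1})=\kappa(D_j).$$

Since $D_j$ and $D_j+z$ are ideals, it follows that

$$f(z\mid X)=\psi(D_j+z)-\psi(D_j)=y'(z). \tag{7}$$

Choose $U\subseteq D_{j+1}-D_j$ with $q\le|U|\le q+m-1$ such that $X'=B\cup(W'-U)$ is regular. Note that $X\subseteq X'$. We have

$$y'(U)=\sum_{z\in U}f(z\mid X)\ \ge\ f(U\mid X)\ \ge\ f(U\mid X')=y'(U)+\kappa(W')-\kappa(W'-U)\ \ge\ y'(U).$$

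The first equality is (7), and the next two inequalities follow from Observation 1(a). The second equality holds because $W'$ and $W'-U$ are ideals. The last inequality is (6).

Thus $f(U\mid X)=f(U\mid X')$, which can be rewritten as

$$f(X'-X\mid X)=f(X'-X\mid X\cup U).$$

By Corollary 3, $[X\cup U,\,B\cup W']$ is a submodular interval. It contains $S=B\cup G$.

*Step 5: Enumeration.* The construction uses only the following information about $S$:

- In Step 1, either the fewer than $a$ elements of $E-S$, or the prefix $Q_0$, the $a$ elements of $Q_0-S$ and at most $m-1$ further elements.
- In Step 2, the set $I$ of at most $r$ elements.
- In Step 3, one of $n^{O(r)}$ partial orders.
- In Step 4, at most $p$ maximal elements.

The algorithm tries all $n^{O(a+m+r+p)}=n^{O(qr)}$ possibilities. At each use of Corollary 3 it checks the hypotheses, and abandons the guess if they fail. Consequently Observation 5 is applied only to submodular functions, and every listed interval is submodular. Each $S$ with $\sigma(S)\le k$ is covered by its correct guess. ■

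## 4. Minimization and the Polytope

Given an ordering, Theorem 6 covers all sets whose constraint is violated by the greedy vector. For the remaining sets, that vector is a valid cutting plane. To exploit this we use two published results.

**(GLS)** [7, Theorems 6.4.1 and 6.4.9] Suppose that a rational polyhedron is given by a strong separation oracle and a bound on the encoding length of each inequality in some description of it. Then a deterministic oracle-polynomial algorithm finds a point of the polyhedron or reports that it is empty. Linear optimization over the polyhedron is also solvable in oracle-polynomial time.

**(FT)** [5] Given $c\in\mathbb Q^n$ and a positive integer $N$, one can compute $\bar c\in\mathbb Z^n$, of encoding length polynomial in $n$ and $\log N$, such that $\bar c\cdot b$ and $c\cdot b$ have the same sign for every $b\in\mathbb Z^n$ with $\|b\|_1<N$. The computation runs in polynomial time, and its number of arithmetic operations is polynomial in $n$ and $\log N$.

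We answer the queries of the first algorithm in (GLS) as follows, while building a list $\mathcal L$ of intervals.

**Algorithm 2: The Reply to a Query**

```
Input: a rational point w (the vector x and the integer k are fixed).
if w is not in [0,1]^E then return a violated bound;
Order E by nonincreasing w, and compute the greedy vector g;
Append to L the intervals of Theorem 6 for this ordering and k;
c ← g − x;
if c = 0 then stop the whole run;
Δ ← the least common denominator of the entries of w;
Return the vector given by (FT) for c and N = nΔ + 1
```

**Theorem 7** *Let $K$ be $m$-paired, let $f:2^E\to\mathbb Z$ be $(K,\delta)$-submodular, and let $x\in\mathbb Q^E$. Put $h(S)=f(S)-x(S)$.*

*(a) For any integer $k\ge0$, one can compute in $n^{O(m^2k+m^5\delta)}$ steps a list of submodular intervals that covers every $S$ with $h(S)\le\min h+k$.*

*(b) A minimizer of $h$ can be found in $n^{O(m^5\delta)}$ steps. For fixed $m$ and $\delta$ the algorithm is strongly polynomial.*

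*(c) The family of all minimizers of $h$ is a union of $n^{O(m^5\delta)}$ families, each closed under union and intersection.*

**Proof.** Run the first algorithm in (GLS), with the encoding bound for a single point of $\{0,1\}^E$, and reply by Algorithm 2. Each reply has length polynomial in $n$ and the length of the query, whatever $f$ and $x$ are. So there is a polynomial in $n$ that bounds the running time of the calling algorithm whenever the replies are valid for some such point. Stop the run if this bound is exceeded. If the run outputs an incidence vector $\chi_T$, append $[T,T]$ to $\mathcal L$.

Suppose that $h(S)\le\min h+k$ and that the final list does not cover $S$. Consider a query $w\in[0,1]^E$, with its ordering and its vector $c$. By Theorem 6, $\sigma(S)\ge k+1$. Therefore

$$c\cdot\chi_S=h(S)-h(\emptyset)-\sigma(S)\le\min h-h(\emptyset)-1.$$

On the other hand, $w$ is a convex combination of incidence vectors of prefixes, and every prefix $P$ satisfies $c(P)=h(P)-h(\emptyset)$. Hence

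$$c\cdot w\ge\min h-h(\emptyset)>c\cdot\chi_S.$$

In particular, $c\ne0$. The vector $\Delta(\chi_S-w)$ is integral and has $\ell_1$-norm at most $n\Delta$, so (FT) gives $\bar c\cdot\chi_S<\bar c\cdot w$.

Thus every reply in the run is a valid separation reply for the polytope $\{\chi_S\}$. The run must therefore end within the time bound and output $\chi_S$. Then $[S,S]$ is in the list, a contradiction. This proves (a).

For (b), take $k=0$. On each listed interval $h$ is submodular, so it can be minimized there in strongly polynomial time [8,15]. Return the best set found. The numbers used in Theorem 6 are sums and differences of polynomially many values of $f$, so all numbers in the computation have polynomial length.

For (c), observe that the minimizers of $h$ lying in any one submodular interval are closed under union and intersection. ■

**Corollary 8** *Fix $m$ and $\delta$. Let $f_1,\dots,f_\ell$ be integer-valued, where $f_i$ is $(K_i,\delta)$-submodular for an $m$-paired set $K_i$. Let $M$ be a given bound on their absolute values. Then a rational linear function $w$ can be maximized over $\mathbb P(f_1)\cap\dots\cap\mathbb P(f_\ell)$, or this polytope can be shown to be empty, in time polynomial in $n$, $\ell$, $\log M$ and the encoding length of $w$.*

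**Proof.** To separate a point $x$, check that $x\ge0$ and minimize each $f_i-x$ by Theorem 7. Now apply (GLS). ■

With $m=3$ and $\delta=1$, Theorem 7 and Corollary 8 apply to every integer-valued almost submodular function. For any fixed $m$-paired set $K$, they also apply to every rank function of an independence system that satisfies (2) whenever $|A\cap B|\in K$.

## 5. Lower Bounds

We use the usual device of lowering a function at one hidden set (see [1,11]). Suppose that $f_0\ge0$ vanishes on a family $\mathcal S$. For $S\in\mathcal S$, let $f_S$ agree with $f_0$ except that $f_S(S)=-1$. A deterministic algorithm that finds the minimizer of every $f_S$ needs at least $|\mathcal S|-1$ evaluations in the worst case.

Taking $f_0=0$ and $\mathcal S=2^E$ shows that condition (ii) of Definition 1 does not suffice by itself, even for integer-valued functions with $\delta=1$. The next theorem treats the other two assumptions on $f$.

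**Theorem 9** *Let $K=\{j\ge0:j\not\equiv1\pmod3\}$, $n=3N+1$ and $1\le t\le N$. Deterministic minimization of $(K,3^{3t+1})$-submodular functions requires at least $\binom Nt-1$ evaluations. Consequently:*

*(a) for fixed $\delta\ge81$, it requires $n^{\Omega(\log\delta)}$ evaluations for $(K,\delta)$-submodular functions;*

*(b) it requires $2^{\Omega(n)}$ evaluations for integer-valued functions satisfying only condition (i);*

*(c) it requires $2^{\Omega(n)}$ evaluations for rational-valued almost submodular functions.*

**Proof.** Partition $E$ into an element $z$ and $N$ triples. Let $\beta(X)$ be the number of triples that meet both $X$ and $E-X$, increased by one if $z\notin X$. The function $\beta$ is submodular. It vanishes exactly on the unions of $\{z\}$ with whole triples, and the sizes of these sets are not in $K$.

Put $\phi(j)=-3^{3t-j}$ if $j\in K$ and $j\le3t$, and $\phi(j)=0$ otherwise. Define

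$$f_0(X)=3^{3t}\beta(X)+\phi(|X|).$$

Then $f_0\ge0$, and $f_0$ vanishes on the family $\mathcal S$ of unions of $\{z\}$ with exactly $t$ triples.

Let $A,B$ be incomparable, with $j=|A\cap B|\in K$. If $j\le3t$, then

$$\phi(|A|)+\phi(|B|)-\phi(|A\cup B|)-\phi(j)\ \ge\ -2\cdot3^{3t-j-1}+3^{3t-j}>0.$$

The left side is an integer, so $f_0$ satisfies (2) with a surplus of at least one. Hence every $f_S$ satisfies (2) for this pair.

If $j>3t$, the four values of $\phi$ vanish. Moreover $|A|,|B|>3t+1$, so neither set belongs to $\mathcal S$. Again every $f_S$ satisfies (2). This proves condition (i).

For any pair at all, $f_S$ violates (2) by at most $2\cdot3^{3t}+1\le3^{3t+1}$. This gives condition (ii), and the bound follows from $|\mathcal S|=\binom Nt$.

For (a), take the largest $t$ with $3^{3t+1}\le\delta$. For (b), take $t=\lfloor N/2\rfloor$. For (c), divide the functions used in (b) by $3^{3t+1}$. ■

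**Theorem 10** *Suppose that $K$ contains none of the $t\ge1$ integers $j,\dots,j+t-1$, where $j\ge0$ and $j+t\le n$. Then deterministic minimization of $(K,1)$-submodular functions requires at least $\binom{n-j}{t}-1$ evaluations. In particular, no polynomial bound is possible if $K$ has arbitrarily long gaps.*

**Proof.** Fix a set $C$ of size $j$. Put $f_0(X)=0$ if $C\subseteq X$, and $f_0(X)=1+|X|$ otherwise. Inequality (2) is immediate if both or neither of $A,B$ contain $C$. If only $A$ does, it holds with surplus $|B-A|$. So $f_0$ is submodular.

Let $\mathcal S$ consist of the supersets of $C$ of size $j+t$. Lowering $f_0$ at $S\in\mathcal S$ can create violations only for pairs $S,B$ with $B$ incomparable to $S$, and these violations are at most one. If $|S\cap B|\in K$, then $C\not\subseteq B$, since otherwise $j\le|S\cap B|<j+t$. The surplus for $f_0$ is then $|B-S|\ge1$. Thus every $f_S$ is $(K,1)$-submodular. ■

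Bounded gaps alone do not give the covering in Theorem 7(a).

**Example 3** Let $K$ be the set of even numbers, and let $f(X)$ be $1$ for odd $|X|$ and $0$ for even $|X|$. This function is $(K,2)$-submodular and has $2^{n-1}$ minimizers. An interval $[X,Y]$ with $|Y-X|\ge3$ contains an odd set that can be extended by two further elements, so it is not submodular. At least $2^{n-2}$ submodular intervals are therefore needed to cover the minimizers.

## 6. Conclusion

Integer-valued almost submodular functions share two basic algorithmic properties with submodular functions: strongly polynomial minimization, and polynomial-time optimization over the associated polytope. Both properties hold for all $(K,\delta)$-submodular functions when $K$ is $m$-paired and $m,\delta$ are fixed. Both come from a covering of the minimizers by submodular intervals.

The exponent in our running time is large, and we have not tried to optimize it. For $K=\{j:j\not\equiv1\pmod 3\}$, the best possible exponent lies between $\Omega(\log\delta)$ and $O(\delta)$. It also remains open whether the ellipsoid method can be avoided. Finally, we have not settled the complexity of minimization when $K$ has bounded gaps but is not $m$-paired for any $m$. Example 3 shows that a positive answer would need a different structural argument.
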